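# An exact condition for root-$n$ inference on the mean outcome under an optimal treatment strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the mean outcome under an optimal, possibly non-unique, treatment rule. The online one-step interval of Luedtke and van der Laan (2016) requires that both the regret of an estimated rule and a product of nuisance errors vanish faster than $n^{-1/2}$. We determine exactly when its conclusion is available without such assumptions. For bounded outcomes and under positivity, root-$n$ inference is possible at all laws with a given covariate distribution if and only if that distribution is discrete and its masses satisfy $\sum_w\{p_w/\log(e/p_w)\}^{1/2}<\infty$. In that case a single estimator gives asymptotically exact Wald intervals, and it is efficient whenever the optimal value is pathwise differentiable. The condition is strictly weaker than what is needed to learn a rule with root-$n$ regret. The same series, applied to the strata with no treatment effect, determines at which laws the optimal value can be estimated at a root-$n$ rate uniformly over local fluctuations.

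## 1. Introduction

A treatment rule assigns treatment on the basis of a patient's covariates. Its value is the mean outcome that would result if everyone followed it, and its regret is the amount by which this falls short of the optimal value. Inference for the optimal value is hard for two reasons. The optimal rule must be learned, and it is not unique at exceptional laws, under which treatment has no effect on a set of covariates of positive probability.

Luedtke and van der Laan (2016), hereafter LvdL, characterized the laws at which the optimal value is pathwise differentiable. Their main inferential result, Theorem 2, shows that an online one-step estimator is asymptotically normal even at exceptional laws. Its substantive hypotheses are that a doubly robust remainder and the average regret of the estimated rules are both $o_P(n^{-1/2})$. These are their conditions (C4) and (C5).

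Later work has shortened the interval or reduced its computational cost, by subagging [Shi, Lu and Song (2020)] and by smoothing [Whitehouse et al. (2025), Xu and Guo (2025)]. To our knowledge, the assumptions of these methods still imply that a rule can be learned with regret $o_P(n^{-1/2})$.

Other work obtains this regret rate without a margin condition by restricting the rules. Luedtke and Chambaz (2020) treat Donsker classes. Whitehouse, Brunskill and Syrgkanis (2026) treat VC classes and derive normal intervals. Hanneke and Moran (2026) characterize the classes that admit the rate at every law in binary classification. The class of all rules on an infinite covariate space is covered by neither of the last two results. It is Donsker exactly when the covariate distribution is discrete with $\sum_w p_w^{1/2}<\infty$ [the Borisov–Durst theorem; see Dudley (2014)].

In this work we replace all five conditions (C1)–(C5) of LvdL by one condition on the covariate distribution,
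$$\sum_w\sqrt{\frac{p_w}{\log(e/p_w)}}<\infty .$$
Apart from boundedness, positivity and a nonzero variance, nothing is assumed about the outcome regression or the treatment mechanism, and both are unknown. The condition cannot be weakened. If it fails, or if the covariate distribution is not discrete, then every estimator fails to be root-$n$ consistent at some fixed non-exceptional law of a randomized trial.

We also show that (C5) cannot be guaranteed by any learning algorithm once $\sum_w p_w^{1/2}=\infty$. Thus the optimal value admits efficient inference in settings where no rule can be learned well enough for the existing theory.

The logarithmic gain has its origin in the estimation of nonsmooth functionals. Unbiased estimation of a smooth approximation, and lower bounds by moment matching, are due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The closest result is that of Jiao, Han and Weissman (2018). They find the rate $\sum_w\min\{p_w,(p_w/(n\log n))^{1/2}\}$ for estimating the $L_1$ distance to a known distribution on a large alphabet, and they also use square-root coordinates. Hao and Orlitsky (2020) interpret such gains as an amplification of the sample size, and we adopt their term. Our kernel is a Poisson analogue of the deconvolution kernel of Stefanski and Carroll (1990). For related lower bounds, see Zeng et al. (2024) on average treatment effects with discrete covariates, and Antos, Devroye and Györfi (1999) on the Bayes error at fixed laws.

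What we add to these techniques is to amplify the entire one-step score, by a factor that varies with the stratum, inside the martingale construction of LvdL. This gives a normal limit, and it reaches the exact boundary of root-$n$ inference.

### Organization of article

Section 2 sets up the problem, and Section 3 states the necessary and sufficient conditions. Section 4 shows why an estimated rule cannot reach the boundary and motivates our approach. Section 5 presents the estimator and its properties. Section 6 discusses the conditions, and Section 7 concludes. Proofs are in the Appendix.

## 2. Problem formulation

We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(W,A,Y)\sim P_0$. The covariate $W$ lies in a standard Borel space $\mathcal W$, the treatment $A$ is binary, and $Y\in[0,1]$. Write $g_0(a|w)=\Pr_0(A=a\mid W=w)$. Let $\bar Q_0(a,w)$ and $\sigma_0^2(a,w)$ be the conditional mean and variance of $Y$.

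The blip function is $\tau_0=\bar Q_0(1,\cdot)-\bar Q_0(0,\cdot)$. Put $B_0=\{\tau_0=0\}$ and $d_0^*=I(\tau_0>0)$. The law is exceptional if $\Pr_0(W\in B_0)>0$. The value of a possibly randomized rule $d:\mathcal W\to[0,1]$ and the optimal value are
$$\Psi_d(P_0)=E_0[\bar Q_0(0,W)+d(W)\tau_0(W)],\qquad \Psi(P_0)=E_0\max_a\bar Q_0(a,W).$$

Fix a known $\delta\in(0,1/2]$. The model $\mathcal M$ consists of all laws with $g_0\ge\delta$, and $\mathcal M(\mu)$ consists of those with $W\sim\mu$. We call $P_0$ *nondegenerate* if $\Pr_0\{\min_a\sigma_0^2(a,W)>0\}>0$.

Our negative results hold already in the trial submodel $\mathcal M_T(\mu)$. There $g_0\equiv1/2$, $Y$ is binary, and
$$\bar Q_0(a,w)=\tfrac12\{1+(2a-1)\tau_0(w)\},\qquad|\tau_0|\le\tfrac12 .$$
These laws are nondegenerate and have $\Psi(P_0)=\frac12+\frac12\int|\tau_0|\,d\mu$.

LvdL average the scores
$$\tilde D(d,\bar Q,g)(o)=\frac{I(a=d(w))}{g(a|w)}\{y-\bar Q(a,w)\}+\bar Q(d(w),w).$$
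For observation $j$, the triple $(d,\bar Q,g)$ is fitted to earlier observations, and the score is weighted by the inverse of its estimated standard deviation. With $P_0f=\int f\,dP_0$, the bias of a score is
$$P_0\tilde D(d,\bar Q,g)-\Psi(P_0)=E_0\Big[\Big(1-\frac{g_0}{g}\Big)(\bar Q-\bar Q_0)\Big]+\{\Psi_d(P_0)-\Psi(P_0)\},\tag{1}$$
where the functions in the expectation are evaluated at treatment $d(W)$. Conditions (C4) and (C5) require the weighted averages of the two terms to be $o_{P_0}(n^{-1/2})$.

Let $\phi(p)=\{p/\log(e/p)\}^{1/2}$, with $\phi(0)=0$, and let $p_w=\mu\{w\}$. Define
$$S(\mu)=\sum_w\phi(p_w)\ \text{ if $\mu$ is purely atomic},\qquad S(\mu)=\infty\ \text{ otherwise}.$$
For a finite measure $\nu\neq0$ set $S(\nu)=S(\nu/\nu(\mathcal W))$, and set $S(0)=0$.

Constants $c,C>0$ depend at most on $\delta$ and may change between occurrences. We will often use
$$p\le\phi(p),\qquad p^{3/4}+p\log(e/p)\le C\phi(p)\qquad(0<p\le1).\tag{2}$$
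In particular $S(\mu)\ge1$. Estimators may be randomized.

## 3. Necessary and sufficient conditions for root-$n$ inference

Let $\mathcal R_n(\mu)$ be the minimax root mean squared error for estimating $\Psi$ over $\mathcal M(\mu)$ when $\mu$ is known.

**Theorem 1.** *For any covariate distribution $\mu$, the following are equivalent.*

*(a) $S(\mu)<\infty$.*

*(b) For every $\alpha\in(0,1)$ and every nondegenerate $P_0\in\mathcal M(\mu)$, the interval (6) below has limiting coverage $1-\alpha$ and length $O_{P_0}(n^{-1/2})$.*

*(c) $\mathcal R_n(\mu)=O(n^{-1/2})$.*

*(d) Some estimator is root-$n$ consistent at every non-exceptional law in $\mathcal M_T(\mu)$.*

*(e) Some sequence of intervals has, at every non-exceptional law in $\mathcal M_T(\mu)$, length $O_{P_0}(n^{-1/2})$ and coverage whose lower limit exceeds $1/2$.*

*Moreover,*
$$c\,S(\mu)\le\liminf_n\sqrt n\,\mathcal R_n(\mu)\le\sup_n\sqrt n\,\mathcal R_n(\mu)\le C\,S(\mu).\tag{3}$$

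The procedure in (b) does not use $\mu$. The procedures in (d) and (e) may use it, and no uniformity is asked of them.

The series $S$ also governs the local problem at an arbitrary law. Define the *tie measure*
$$\nu_0(dw)=I(w\in B_0)\sum_{a=0}^1\frac{\sigma_0^2(a,w)}{g_0(a|w)}\,\mu(dw).$$
Theorem 1 of LvdL says that $\Psi$ is pathwise differentiable at $P_0$ if and only if $\nu_0=0$. Otherwise no regular estimator exists [Hirano and Porter (2012)]. This leaves open whether the error can at least be kept of order $n^{-1/2}$ uniformly over local fluctuations.

For bounded $h$ with $P_0h=0$, let $dP_{n,h}=(1+h/\sqrt n)\,dP_0$. We say that $\Psi$ is *locally root-$n$ estimable* at $P_0$ if some estimator $\hat\Psi_n$, which may depend on $P_0$, satisfies
$$\lim_{t\to\infty}\ \sup_h\ \limsup_n\ P_{n,h}^n\big(\sqrt n\,|\hat\Psi_n-\Psi(P_{n,h})|>t\big)=0 .$$

**Theorem 2.** *The parameter $\Psi$ is locally root-$n$ estimable at $P_0\in\mathcal M$ if and only if $S(\nu_0)<\infty$.*

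The non-differentiable laws therefore split into two kinds. The discrete simulation law D-E of LvdL is locally root-$n$ estimable, whereas their continuous law C-E is not.

## 4. Inference when the optimal rule is learned too slowly

### 4.1. The challenge

**Theorem 3.** *Suppose that $\mu$ is not purely atomic, or that $\sum_wp_w^{1/2}=\infty$. For any sequence of estimated rules $d_n:\mathcal W\to[0,1]$, there are a non-exceptional $P_0\in\mathcal M_T(\mu)$ and a subsequence along which*
$$\sqrt n\,\{\Psi(P_0)-\Psi_{d_n}(P_0)\}\to\infty\quad\text{in probability}.$$

Apply this to the weighted average of the rules used by the LvdL estimator. Up to sign, the remainder in (C5) is the regret of this average multiplied by the mean weight. If the interval has root-$n$ length, the mean weight is bounded away from zero in probability. Hence, for such $\mu$, every implementation of that estimator has a law at which (C5) fails or the interval does not have root-$n$ length.

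### 4.2. A thought experiment

This subsection is only motivation. A stratum of mass $p$ contains about $np$ observations. Its blip is estimated with error $(np)^{-1/2}$, so it can contribute $(p/n)^{1/2}$ to (1). With $L$ times as many observations, the contribution would be $\{p/(nL)\}^{1/2}$.

We cannot enlarge the sample, but we can imitate the *expectation* of a score fitted to a larger one. If $X\sim N(\theta,1)$, then $e^{\omega^2/2}\cos(\omega X)$ is unbiased for $\cos(\omega\theta)$. Frequencies up to $\sqrt L$ are thus available at a cost in variance that is exponential in $L$.

A stratum enters the bias with weight $p^{1/2}$, but it enters the variance with weight only $p$. We can therefore afford to let $L$ be a small multiple of $\log(1/p)$, which produces the series $S(\mu)$. The resulting score is a signed mixture of ordinary scores and need not correspond to any treatment rule. This is how it escapes Theorem 3.

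## 5. Estimation of and inference for the optimal value

### 5.1. Estimator of the optimal value

**Amplification.** Let
$$K(u)=\frac{3}{8\pi}\Big\{\frac{\sin(u/4)}{u/4}\Big\}^4 .$$
This is a probability density whose characteristic function $\kappa$ vanishes outside $[-1,1]$. For integers $N\ge0$ and real $L\ge1$, put
$$c_N(\omega)=\sum_{k=0}^N\frac{N!}{(N-k)!}\frac{(-\omega^2)^k}{(2k)!},\qquad k_L(N,b)=\frac1{2\pi}\int\kappa\Big(\frac{\omega}{\sqrt L}\Big)\cos(\omega b)\,c_N(\omega)\,d\omega .$$
For a bounded measurable $F$ on $\mathbb R^4$ and a vector $N$ of four counts, define
$$\mathcal A_LF(N)=\int_{\mathbb R^4}F(b)\prod_{i=1}^4k_L(N_i,b_i)\,db .$$
Let $\rho(u)=\prod_{i=1}^4(1+u_i^2)^{-2}$ and $\|F\|_{x,L}=\int|F(\sqrt x+u/\sqrt L)|\,\rho(u)\,du$, with square roots taken coordinatewise.

**Lemma 4.** *Let $N$ have independent Poisson coordinates with mean vector $x\in[0,\infty)^4$. Let $F$ be bounded, measurable and even in each coordinate. Then $\mathcal A_LF$ is well defined, $\mathcal A_L1=1$, and*
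$$E\,\mathcal A_LF(N)=\int F(\sqrt x+u/\sqrt L)\prod_iK(u_i)\,du .$$
*Furthermore,*
$$|E\,\mathcal A_LF(N)|\le C\|F\|_{x,L},\qquad\|\mathcal A_LF(N)\|_2\le Ce^{4L}\|F\|_{x,L},\qquad\|\mathcal A_LF(N)\|_4\le Ce^{4L}\sup|F| .$$

**The score within a stratum.** Index $b\in\mathbb R^4$ by $(a,y)\in\{0,1\}^2$, and read $b_{ay}^2$ as a table of counts. With $0/0=1/2$, define
$$Q_b(a)=\frac{b_{a1}^2}{b_{a0}^2+b_{a1}^2},\qquad g_b(a)=\max\Big\{\delta,\frac{b_{a0}^2+b_{a1}^2}{|b|^2}\Big\},\qquad d_b=I\{Q_b(1)>Q_b(0)\},$$
$$H_{a,y}(b)=\frac{I(a=d_b)}{g_b(a)}\{y-Q_b(a)\}+Q_b(d_b),\qquad y\in[0,1].$$
This is the usual one-step score fitted to the table. It is bounded by $1+1/\delta$ and affine in $y$. It is also even in each coordinate of $b$ and unchanged by rescaling $b$.

**The online estimator.** Independently of the data, draw independent variables $U_i\sim\mathrm{Uniform}(0,1)$ and $M_r\sim\mathrm{Poisson}(2^r)$. Put $Y_i^*=I(U_i\le Y_i)$. For $r=0,1,\dots$ and $m=2^r$, proceed as follows.

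1. Let $t_w$ be the first $i\le m$ with $W_i=w$, and let $t_w=m$ if there is none. Set $L_w=1+(\log t_w)/64$.

2. If $M_r\le2m$, let $N_w$ be the table of counts of $(A_i,Y_i^*)$ among the indices $m<i\le m+M_r$ with $W_i=w$. Set
$$\hat D_r(w,a,y)=\mathcal A_{L_w}H_{a,y}(N_w).\tag{4}$$
If $M_r>2m$, set $\hat D_r=0$.

3. Let $\hat\sigma_r^2$ be $1/m$ plus the empirical variance of $\hat D_r(O_i)$ over $3m<i\le4m$.

For $j\ge5$, let $r(j)$ be the index $r$ with $4\cdot2^r<j\le8\cdot2^r$. Using the weighting of LvdL, define
$$\Gamma_n=\frac1{n-4}\sum_{j=5}^n\hat\sigma_{r(j)}^{-1},\qquad\hat\Psi_n=\frac{\Gamma_n^{-1}}{n-4}\sum_{j=5}^n\hat\sigma_{r(j)}^{-1}\hat D_{r(j)}(O_j).\tag{5}$$
The only input other than the data is $\delta$. The score is refitted $O(\log n)$ times.

### 5.2. Two-sided confidence interval for the optimal value

**Theorem 5.** *Suppose that $S(\mu)<\infty$ and that $P_0\in\mathcal M(\mu)$ is nondegenerate. Then $\Gamma_n^{-1}=O_{P_0}(1)$ and*
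$$\Gamma_n\sqrt{n-4}\,\{\hat\Psi_n-\Psi(P_0)\}\rightsquigarrow N(0,1).$$
*Consequently the interval*
$$\hat\Psi_n\pm z_{1-\alpha/2}\,\frac{\Gamma_n^{-1}}{\sqrt{n-4}}\tag{6}$$
*has limiting coverage $1-\alpha$ and length $O_{P_0}(n^{-1/2})$.*

The law may be exceptional, and the nonzero values of the blip may accumulate at zero in any way.

### 5.3. Conditions for asymptotic efficiency

**Corollary 6.** *If in addition $\nu_0=0$, then*
$$\hat\Psi_n=\frac1n\sum_{i=1}^n\tilde D(d_0^*,\bar Q_0,g_0)(O_i)+o_{P_0}(n^{-1/2}),$$
*and $\Gamma_n^{-2}\to\operatorname{Var}_{P_0}\tilde D(d_0^*,\bar Q_0,g_0)$ in probability.*

By Theorem 1 of LvdL, the centered summand is the canonical gradient. So, under the conditions of Theorem 5, $\hat\Psi_n$ is regular and efficient whenever $\Psi$ is pathwise differentiable. Amplification has no first-order cost at these laws.

### 5.4. Covariates with a continuous part

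Theorem 1 shows that some further assumption is needed when $\mu$ is not discrete. It is enough to impose it off the atoms.

Let $\mathcal W_1$ be a given countable set. For $w\notin\mathcal W_1$, replace $\hat D_r$ by $\tilde D(d_r,\bar Q_r,g_r)$. Here $d_r\in\{0,1\}$, $\bar Q_r\in[0,1]$ and $g_r\in[\delta,1]$ are any estimates based on $O_1,\dots,O_{3m}$.

**Corollary 7.** *Suppose that $P_0\in\mathcal M$ is nondegenerate and that $\sum_{w\in\mathcal W_1}\phi(p_w)<\infty$. Suppose also that (C4) and (C5) hold with the integrals in (1) restricted to $W\notin\mathcal W_1$. Then the conclusions of Theorem 5 hold.*

The case $\mathcal W_1=\emptyset$ is a batched form of Theorem 2 of LvdL.

## 6. Discussion of the conditions of Theorem 5

Take $p_j\propto j^{-2}(\log j)^{-\gamma}$ for $j\ge2$. There are three regimes.

- If $\gamma>2$, the class of all rules is Donsker, and Theorem 5 applies with no conditions on nuisance estimators.
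- If $1<\gamma\le2$, no algorithm has root-$n$ regret at every law, but Theorem 5 and Corollary 6 still apply.
- If $\gamma\le1$, no estimator is root-$n$ consistent at every law.

The condition even allows the strata absent from the sample to carry more than $n^{-1/2}$ of the population. For large $i$, let $n_i=\lceil\exp(i^8)\rceil$, and give mass $1/n_i$ to each of $\lfloor n_i^{1/2}(\log n_i)^{1/4}\rfloor$ strata. Put the remaining mass on one further stratum. Block $i$ contributes $O(i^{-2})$ to $S(\mu)$. Yet the expected mass of the unseen strata at sample size $n_i$ is at least $c\,n_i^{-1/2}(\log n_i)^{1/4}$.

Nondegeneracy is used only to keep the variance of the score away from zero. It is not needed for the risk bound (3).

## 7. Discussion and future work

We have identified the covariate distributions for which the optimal value admits root-$n$ inference without restrictions on the outcome regression. They form a strictly larger set than those for which the optimal rule can be learned at that rate.

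The Wald interval is valid pointwise, as is that of LvdL. Given a bound on $S(\mu)$, the estimator used to prove (3) and Chebyshev's inequality give a wider interval that is valid at every sample size and every law.

Our estimator is randomized and depends on the order of the data. Its constants were chosen to simplify the proofs, and we make no claim about its performance at moderate sample sizes. Tuning the factors $L_w$, and finding the corresponding boundary for several time points, are left for future work.

## Appendix: Proofs

### A.1. Proof of Lemma 4

First let $N\sim\mathrm{Poisson}(x)$ be scalar. Its $k$th factorial moment is $x^k$, so $Ec_N(\omega)=\cos(\omega\sqrt x)$.

Comparing coefficients gives $c_N''=(\omega/2)c_N'-Nc_N$. For $N\ge1$, the function $G=c_N^2+(c_N')^2/N$ has $G(0)=1$ and $G'=\omega(c_N')^2/N\le\omega G$ for $\omega\ge0$. Since $c_N$ is even and $c_0=1$, it follows that
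$$|c_N(\omega)|\le e^{\omega^2/4},\qquad|k_L(N,b)|\le\sqrt L\,e^{L/4}.\tag{7}$$

Write $K_L(t)=\sqrt LK(\sqrt Lt)$. By Fourier inversion,
$$f(x):=Ek_L(N,b)=\tfrac12\{K_L(b-\sqrt x)+K_L(b+\sqrt x)\}.\tag{8}$$
The right side is an even entire function of $\sqrt x$, so $f$ is entire. Parseval's identity for the Charlier polynomials, applied to the bounded function $k_L(\cdot,b)$, reads
$$Ek_L(N,b)^2=\sum_{k\ge0}\frac{x^kf^{(k)}(x)^2}{k!}.\tag{9}$$

To bound the derivatives, note that $|K(u+iv)|\le Ce^{|v|}(1+u^2)^{-2}$ for real $u,v$. Put
$$\Omega(b)=\sum_{\pm}\sqrt L\,\{1+L(b\pm\sqrt x)^2\}^{-2}.$$
Let $x>0$ and $k\ge1$. On the circle $|z-x|=k\sqrt{x/L}$, take the square root with nonnegative real part. Then
$$\sqrt L\,|\sqrt z-\sqrt x|=\frac{\sqrt L\,|z-x|}{|\sqrt z+\sqrt x|}\le k .$$
The inequality $1+u^2\le2(1+s^2)\{1+(u+s)^2\}$ now gives $|f(z)|\le Ce^k(1+k^2)^2\Omega(b)$ on this circle. By Cauchy's estimate and $k!\,(e/k)^k\le e\sqrt k$,
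$$x^{k/2}|f^{(k)}(x)|\le C(1+k)^5L^{k/2}\Omega(b).$$
This bound is immediate when $k=0$ or $x=0$. Since $(1+k)^{10}\le C2^k$, (9) yields
$$\|k_L(N,b)\|_2\le Ce^L\Omega(b).\tag{10}$$

Next, $\|k_L\|_4\le\|k_L\|_\infty^{1/2}\|k_L\|_2^{1/2}$ and $\int\Omega^{1/2}\le CL^{-1/4}$. Hence (7) and (10) give
$$\int\|k_L(N,b)\|_4\,db\le Ce^L.\tag{11}$$

Taking $x=1$ in (10) shows that $k_L(N,\cdot)$ is integrable for each integer $N$. By Fourier inversion, its integral is $\kappa(0)c_N(0)=1$. So $\mathcal A_L$ is well defined and $\mathcal A_L1=1$.

In four dimensions, the formula for the mean follows from (8), independence and the evenness of $F$. The bound on the mean follows because $\prod_iK(u_i)\le C\rho(u)$. Finally, for $q=2,4$, Minkowski's inequality and independence give
$$\|\mathcal A_LF(N)\|_q\le\int|F(b)|\prod_i\|k_L(N_i,b_i)\|_q\,db .$$
Use (10) and evenness when $q=2$, and (11) when $q=4$. ∎

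### A.2. Bias and moments of the amplified score

Let $\Delta_r=P_0\hat D_r-\Psi(P_0)$. We bound it in mean square, because rates in probability need not pass to averages [Bibaut, Luedtke and van der Laan (2020)].

**Lemma 8.** *Let $S(\mu)<\infty$, $P_0\in\mathcal M(\mu)$ and $m=2^r$. For all $r$,*
$$E\,P_0\hat D_r^4\le CS(\mu),\qquad\sqrt m\,\|\Delta_r\|_2\le CS(\mu).$$
*Moreover, $\sqrt m\,\|\Delta_r\|_2\to0$ as $r\to\infty$.*

**Proof.** We have $\Pr(M_r>2m)\le(e/4)^m$, and on that event $\hat D_r=0$ and $|\Delta_r|\le1$. It therefore suffices to analyze (4) without the cutoff, using an infinite sequence of observations. All sums below are over atoms of $\mu$.

The tables $N_w$ are then independent of each other and of the factors $L_w$. The entries of $N_w$ are independent Poisson variables. Their mean vector $x_w$ satisfies $\sqrt{x_w}=\sqrt{mp_w}\,b_w$, where $b_w$ is the nonnegative unit vector with
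$$(b_w)_{a1}^2=g_0(a|w)\bar Q_0(a,w),\qquad(b_w)_{a0}^2=g_0(a|w)\{1-\bar Q_0(a,w)\}.$$

*Step 1: the factors $L_w$.* Since $Et_w\le1/p_w$, Jensen's inequality gives
$$Ee^{16L_w}\le Cp_w^{-1/4}.\tag{12}$$
Lemma 4 and (2) then give $EP_0\hat D_r^4\le C\sum_wp_w^{3/4}\le CS(\mu)$.

If $p_w\ge m^{-2}$, then $p_w^{-1/2}\le m$, and a union bound gives $\Pr(t_w<p_w^{-1/2})\le p_w^{1/2}$. Therefore
$$EL_w^{-1}\le C/\log(e/p_w)\qquad(p_w\ge m^{-2}).\tag{13}$$

*Step 2: the error of an ordinary score.* Define
$$F_w(b)=E_0[H_{A,Y}(b)\mid W=w]-\max_a\bar Q_0(a,w).$$
By linearity and $\mathcal A_L1=1$,
$$\Delta_r=\sum_wp_w\,\mathcal A_{L_w}F_w(N_w).$$

The maps $b\mapsto Q_b(a)$ and $b\mapsto g_b(a)$ take values in $[0,1]$ and equal the true values at $b_w$. They are $C$-Lipschitz on the ball of radius $\sqrt\delta/2$ about $b_w$. Hence, for all $t\in\mathbb R^4$,
$$|Q_{b_w+t}(a)-\bar Q_0(a,w)|+|g_{b_w+t}(a)-g_0(a|w)|\le C\min(1,|t|).\tag{14}$$
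In particular, $d_{b_w+t}$ can be suboptimal only if $|\tau_0(w)|\le C|t|$. Applying (1) within the stratum gives
$$|F_w(b_w+t)|\le C\min(1,|t|^2)+|\tau_0(w)|\,I\{|\tau_0(w)|\le C|t|\}.$$
The right side is at most $C\min(1,|t|)$. For each fixed $w$ it is $o(|t|)$ as $t\to0$, whether or not $\tau_0(w)=0$.

Since $\int|u|\rho(u)\,du<\infty$, dominated convergence shows that
$$\eta_w(m):=\sup_{\Lambda\ge mp_w}\sqrt\Lambda\int|F_w(b_w+u/\sqrt\Lambda)|\,\rho(u)\,du$$
satisfies $\eta_w(m)\le C$ and $\eta_w(m)\to0$ as $m\to\infty$. By the scale invariance of $F_w$,
$$\|F_w\|_{x_w,L_w}\le\min\Big\{C,\ \frac{\eta_w(m)}{\sqrt{mp_wL_w}}\Big\}.\tag{15}$$

*Step 3: summation.* Condition on $\mathcal L=(L_w)_w$. Lemma 4, (15) and Minkowski's inequality give
$$\sqrt m\,\|E(\Delta_r\mid\mathcal L)\|_2\le C\sum_w\min\Big\{\sqrt m\,p_w,\ \eta_w(m)\sqrt{p_wEL_w^{-1}}\Big\}.$$
Each summand tends to zero. It is also at most $C\phi(p_w)$. This follows from (13) if $p_w\ge m^{-2}$, and from $\sqrt m\,p_w\le p_w^{3/4}$ otherwise.

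Conditional independence, Lemma 4, (12) and (15) give
$$m\,E\operatorname{Var}(\Delta_r\mid\mathcal L)\le C\sum_wp_w\,\eta_w(m)^2\,Ee^{8L_w}\le C\sum_wp_w^{3/4}\eta_w(m)^2 .$$
Both sums are at most $CS(\mu)$, and both tend to zero by dominated convergence. As $S(\mu)\ge1$, the lemma follows. ∎

### A.3. Proofs of Theorem 5 and its corollaries

**Proof of Theorem 5.** Let $\sigma_r^2=P_0\hat D_r^2-(P_0\hat D_r)^2$. By Lemma 8, $E(\hat\sigma_r^2-\sigma_r^2)^2=O(2^{-r})$. Hence $\hat\sigma_r^2-\sigma_r^2\to0$ almost surely.

We next bound $\sigma_r$ from below. Choose an atom $w$ with $\min_a\sigma_0^2(a,w)>0$, and let $v_{r,a}$ be the slope of $y\mapsto\hat D_r(w,a,y)$. On $\{M_r\le2m\}$,
$$\sum_ag_0(a|w)v_{r,a}-1=\mathcal A_{L_w}G(N_w),\qquad G(b)=\frac{g_0(d_b|w)}{g_b(d_b)}-1 .$$
By (14), $|G(b_w+t)|\le C|t|$. Lemma 4 and (12) show that the left side has mean square $O(2^{-r})$, so it tends to zero almost surely. Conditioning on $(A,W)$ and using Jensen's inequality,
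$$\sigma_r^2\ge p_w\sum_ag_0(a|w)v_{r,a}^2\sigma_0^2(a,w)\ge p_w\min_a\sigma_0^2(a,w)\Big\{\sum_ag_0(a|w)v_{r,a}\Big\}^2 .$$
It follows that, almost surely,
$$\zeta:=\sup_r\hat\sigma_r^{-1}<\infty,\qquad\sigma_r^2/\hat\sigma_r^2\to1 .$$

Now write
$$\Gamma_n\sqrt{n-4}\,\{\hat\Psi_n-\Psi(P_0)\}=\sum_{j=5}^n\frac{\hat D_{r(j)}(O_j)-P_0\hat D_{r(j)}}{\hat\sigma_{r(j)}\sqrt{n-4}}+\sum_{j=5}^n\frac{\Delta_{r(j)}}{\hat\sigma_{r(j)}\sqrt{n-4}}.\tag{16}$$
Since $2^{r(j)}\ge j/8$, Lemma 8 gives $E\sum_{j\le n}|\Delta_{r(j)}|=o(\sqrt n)$. As $\zeta<\infty$, the second sum is $o_{P_0}(1)$.

The first sum is a square integrable martingale for the filtration generated by the auxiliary variables and the successive observations. Its conditional variances add up to $(n-4)^{-1}\sum_j\sigma_{r(j)}^2/\hat\sigma_{r(j)}^2$, which tends to one. Its conditional fourth moments add up to at most
$$16\zeta^4(n-4)^{-2}\sum_jP_0\hat D_{r(j)}^4=O_{P_0}(1/n),$$
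which implies the conditional Lindeberg condition. The martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1] gives the normal limit.

Finally, $\Gamma_n^{-1}\le(n-4)^{-1}\sum_j\hat\sigma_{r(j)}$, and the right side has bounded expectation. ∎

**Proof of Corollary 6.** Write $\tilde D_0=\tilde D(d_0^*,\bar Q_0,g_0)$ and $\sigma_*^2=\operatorname{Var}_{P_0}\tilde D_0>0$.

For $P_0$-almost every $(w,a,y)$, we have $H_{a,y}(b)\to\tilde D_0(w,a,y)$ as $b\to b_w$. If $\tau_0(w)\ne0$, this holds because $d_b$ is locally constant. If $\tau_0(w)=0$, then $\nu_0=0$ forces $y=\bar Q_0(0,w)=\bar Q_0(1,w)$, and the limit is $y$ for either value of $d_b$.

Apply the $L^2$ bound of Lemma 4 to $H_{a,y}-\tilde D_0(w,a,y)$. By scale invariance, (12) and dominated convergence, $E\{\hat D_r(o)-\tilde D_0(o)\}^2$ tends to zero and is at most $Cp_w^{-1/4}$. Since $\sum_wp_w^{3/4}<\infty$, we obtain $EP_0(\hat D_r-\tilde D_0)^2\to0$. It follows that $E(\hat\sigma_r-\sigma_*)^2\to0$.

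Together with $\zeta<\infty$, these limits give $\Gamma_n\to\sigma_*^{-1}$ in probability and
$$\frac1n\sum_{j=5}^nP_0\big(\hat\sigma_{r(j)}^{-1}\hat D_{r(j)}-\sigma_*^{-1}\tilde D_0\big)^2=o_{P_0}(1).$$
By Lenglart's inequality, the martingale in (16) differs by $o_{P_0}(1)$ from $\sigma_*^{-1}(n-4)^{-1/2}\sum_{j=5}^n\{\tilde D_0(O_j)-\Psi(P_0)\}$. ∎

**Proof of Corollary 7.** The proof of Lemma 8 applies to sums over $\mathcal W_1$ and shows that this part of the bias is $o(m^{-1/2})$ in $L^2$. Off $\mathcal W_1$ the score is bounded, and its contribution to the second sum in (16) is negligible by assumption.

If nondegeneracy holds at an atom in $\mathcal W_1$, the lower bound on $\sigma_r$ is unchanged. Otherwise $\sigma_r^2\ge\delta\int_{\mathcal W_1^c}\min_a\sigma_0^2(a,w)\,\mu(dw)>0$. The rest of the proof of Theorem 5 applies as written. ∎

### A.4. A local lower bound and the proof of Theorem 2

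Let $Z=(2A-1)\{Y-\bar Q_0(A,W)\}/g_0(A|W)$. Then $\nu_0(E)=E_0[Z^2I(W\in E)]$ for $E\subset B_0$.

Let $D_{1/2}$ be the average of $\tilde D(d,\bar Q_0,g_0)-\Psi(P_0)$ over the two rules $I(\tau_0>0)$ and $I(\tau_0\ge0)$. Under $P_{n,h}$ the outcome regression is
$$\bar Q_0+n^{-1/2}E_0[(Y-\bar Q_0)h\mid A,W]+O(1/n),$$
with a uniform remainder. Using $\max(s,t)=(s+t+|s-t|)/2$ and dominated convergence,
$$\sqrt n\,\{\Psi(P_{n,h})-\Psi(P_0)\}\to P_0(D_{1/2}h)+\tfrac12\int_{B_0}|E_0(Zh\mid W=w)|\,\mu(dw).\tag{17}$$

We use the following published result [Cai and Low (2011), Lemma 1, with Bernstein's theorem on the polynomial approximation of $|t|$]. For each even $k\ge2$, there are two probability measures on $[-1,1]$ whose moments agree up to order $k$ and whose means of $|t|$ differ by at least $c/k$. By Carathéodory's theorem, they may be taken to have finite support.

**Lemma 9.** *For each $\varepsilon\in(0,1/2)$ there are $c_\varepsilon>0$ and $s_\varepsilon<\infty$ with the following property. Let $P_0\in\mathcal M$ and $V\ge\nu_0(\mathcal W)$. Let $E_1,\dots,E_J\subset B_0$ be disjoint, with $q_j=\nu_0(E_j)/V>0$ and $s=\sum_j\phi(q_j)\ge s_\varepsilon$. Put $Z_j=ZI(W\in E_j)/\sqrt{Vq_j}$, and write $P_{n,\theta}$ for $P_{n,h}$ with $h=\sum_j\theta_jZ_j$. Then there is a finite set $\Theta\subset(\mathbb R\setminus\{0\})^J$ such that every estimator satisfies*
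$$\liminf_n\max_{\theta\in\Theta}P_{n,\theta}^n\big(\sqrt n\,|\hat\Psi_n-\Psi(P_{n,\theta})|>c_\varepsilon\sqrt V\,s\big)\ge\tfrac12-2\varepsilon .$$

**Proof.** The $Z_j$ are bounded, centered and orthonormal. On $B_0$,
$$E_0(D_{1/2}Z\mid W)=\tfrac12\sum_a(2a-1)\frac{\sigma_0^2(a,W)}{g_0(a|W)} .$$
The limit in (17) is therefore $\frac12\sqrt V\,G(\theta)$, where
$$G(\theta)=\sum_j\sqrt{q_j}\,(|\theta_j|+\beta_j\theta_j)$$
for some constants $|\beta_j|\le1$.

Let $k_j$ be the least even integer that is at least $\log_2\{1/(\varepsilon q_j)\}$. Take the two measures above with $k=k_j$, and dilate them by $\{k_j/(4e)\}^{1/2}$. Let $f_0,f_1$ be their convolutions with the standard normal density $\varphi$. The Hermite expansion gives
$$\int\frac{(f_1-f_0)^2}{\varphi}\le4\sum_{l>k_j}\frac{\{k_j/(4e)\}^l}{l!}\le4\sum_{l>k_j}4^{-l}.$$
So their total variation distance is at most $2^{-k_j}\le\varepsilon q_j$.

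Translate both measures by the same small amount, so that neither charges zero. This preserves the distance and the equality of the means. If the amount is small enough, the means of $|\theta_j|$ still differ by at least $c/\sqrt{k_j}$.

Let $\pi_1$ be the product of the measures with the larger means of $|\theta_j|$, and let $\pi_0$ be the product of the others. Let $\Theta$ be the union of their supports. The two corresponding mixtures of $N(\theta,I)$ are within $\varepsilon$ in total variation.

Since $k_j\le C_\varepsilon\log(e/q_j)$, the means of $G$ under the two priors differ by at least $12c_\varepsilon s$ for a suitable $c_\varepsilon>0$. By (2), the variances are at most $C\sum_jq_jk_j\le C_\varepsilon s$. If $s_\varepsilon$ is large enough, each prior therefore puts mass at least $1-\varepsilon$ on the set where $G$ is within $3c_\varepsilon s$ of its mean. The values of $\sqrt n\,\Psi(P_{n,\theta})$ on these two sets are separated by at least $3c_\varepsilon\sqrt V\,s-o(1)$.

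Under $P_0$, the likelihood ratios $dP_{n,\theta}^n/dP_0^n$, $\theta\in\Theta$, converge jointly in law to $\exp(\theta^\top X-|\theta|^2/2)$ with $X\sim N(0,I)$. They are uniformly integrable, because the limits have mean one. Hence the total variation distance between the two mixtures of $P_{n,\theta}^n$ has a limit that is at most $\varepsilon$.

Test $\pi_0$ against $\pi_1$ by thresholding $\hat\Psi_n$ midway between the two sets of values. The average error probability of this test is at least $(1-\varepsilon)/2-o(1)$. It is also at most $\varepsilon$ plus the maximum in the statement. ∎

**Proof of Theorem 2.** Suppose that $S(\nu_0)=\infty$, and take $V=\nu_0(\mathcal W)$. The sum $s$ in Lemma 9 can be made arbitrarily large. If $\nu_0$ is purely atomic, use its atoms. Otherwise split a nonatomic part into $J$ cells of equal mass, and note that $J\phi(q/J)\to\infty$ for $q>0$. Taking $\varepsilon=1/10$ shows that $\Psi$ is not locally root-$n$ estimable.

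Conversely, suppose that $S(\nu_0)<\infty$. Let $E_j$ be the atoms of $\nu_0$, with $V=\nu_0(\mathcal W)$ and with $q_j,Z_j$ as in Lemma 9. If $\nu_0=0$, the sums below are empty. For a fluctuation $h$, put $\theta_j=P_0(Z_jh)$. Then $\sum_j\theta_j^2<\infty$, and the integral in (17) equals $\sum_j\sqrt{Vq_j}\,|\theta_j|$.

Set $l_j=\frac14\log(e/q_j)$ and
$$f_j(x)=\frac2\pi\int_0^{\sqrt{l_j}}\frac{1-e^{\omega^2/2}\cos(\omega x)}{\omega^2}\,d\omega .$$
Let $X\sim N(\theta,1)$. The identity $|\theta|=\frac2\pi\int_0^\infty(1-\cos\omega\theta)\,\omega^{-2}\,d\omega$ gives $\big|Ef_j(X)-|\theta|\big|\le C/\sqrt{l_j}$. The second mean value theorem and the boundedness of the sine integral give $|f_j'|\le Ce^{l_j/2}$, and so $\operatorname{Var}f_j(X)\le Cq_j^{-1/4}$. Thus, for independent $X_j\sim N(\theta_j,1)$,
$$\Big\|\sum_{j\le J}\sqrt{Vq_j}\,\{f_j(X_j)-|\theta_j|\}\Big\|_2\le C\sqrt V\,S(\nu_0)\tag{18}$$
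for all $J$ and $\theta$. The same bounds show that the series converges in $L^2$.

Let $T_n^J=\sum_{j\le J}\sqrt{Vq_j}\,f_j\big(n^{-1/2}\sum_iZ_j(O_i)\big)$. By the central limit theorem and a diagonal argument, we can choose $J_n\to\infty$ so slowly that, for every $\eta>0$,
$$\lim_J\limsup_nP_0^n\big(|T_n^{J_n}-T_n^J|>\eta\big)=0 .$$
By contiguity, the same holds under $P_{n,h}^n$ for each $h$. Define
$$\hat\Psi_n=\Psi(P_0)+\frac1n\sum_{i=1}^nD_{1/2}(O_i)+\frac{T_n^{J_n}}{2\sqrt n}.$$

Apply (17) and Le Cam's third lemma with $J$ fixed, and then let $J\to\infty$. Under $P_{n,h}^n$, the error $\sqrt n\{\hat\Psi_n-\Psi(P_{n,h})\}$ converges in law. By (18), the limit has $L^2$ norm at most $(P_0D_{1/2}^2)^{1/2}+C\sqrt V\,S(\nu_0)$. This bound does not depend on $h$, so Chebyshev's inequality completes the proof. ∎

### A.5. Proofs of Theorems 1 and 3

Consider a law in $\mathcal M_T(\mu)$ whose blip vanishes on disjoint cells $E_1,\dots,E_J$. There $Z=(2A-1)(2Y-1)$, so Lemma 9 applies with $V=1$ and $q_j=\mu(E_j)$. The law $P_{n,\theta}$ is obtained by changing the blip on $E_j$ to $\theta_j/\sqrt{nq_j}$. It belongs to $\mathcal M_T(\mu)$ for large $n$.

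**Proof of Theorem 1.** *The upper bound in (3).* We may assume that $S(\mu)<\infty$ and $n\ge5$. Use the unweighted average $(n-4)^{-1}\sum_{j=5}^n\hat D_{r(j)}(O_j)$. By Lemma 8, its martingale part has $L^2$ norm at most $CS(\mu)/\sqrt n$. The remaining part has $L^2$ norm at most
$$\frac1{n-4}\sum_{j=5}^n\frac{CS(\mu)}{\sqrt j}\le\frac{CS(\mu)}{\sqrt n}.$$

*The lower bound in (3).* If $S(\mu)>2s_{1/10}$, apply Lemma 9 at the trial law with zero blip, letting $s$ approach $S(\mu)$. Otherwise it suffices to prove a lower bound of $c/\sqrt n$. The trial laws with constant blips $0$ and $1/(2\sqrt n)$ have values that differ by $1/(4\sqrt n)$. Their $n$-fold products have $\chi^2$ divergence at most $e^{1/4}-1$, so Le Cam's two-point bound applies.

*The equivalences.* By (3), (a) implies (c), and (c) implies (d). By Theorem 5, (a) implies (b), and (b) implies (e). It remains to show that (d) and (e) fail when $S(\mu)=\infty$.

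Fix any estimator $\hat\Psi_n$. For $k\ge3$, choose finite families $\mathcal E_k$ of cells of positive mass, with all cells mutually disjoint, such that $s^{(k)}=\sum_{E\in\mathcal E_k}\phi(\mu(E))$ satisfies
$$s^{(k)}\ge s_{1/k},\qquad c_{1/k}\,s^{(k)}\ge k+1 .$$
If $\mu$ is purely atomic, use successive blocks of atoms. Otherwise divide its nonatomic part into infinitely many pieces of positive mass, and split the $k$th piece finely enough.

Let $P^{(2)}$ be the trial law whose blip is $0$ on all these cells and $1/2$ elsewhere. Put $n_2=1$. Given $P^{(k-1)}$, apply Lemma 9 to it with the cells $\mathcal E_k$. This yields an arbitrarily large $n_k>n_{k-1}$ and a law $P^{(k)}$ such that
$$(P^{(k)})^{n_k}\big(\sqrt{n_k}\,|\hat\Psi_{n_k}-\Psi(P^{(k)})|>k+1\big)\ge\tfrac12-\tfrac3k .$$
The blip of $P^{(k)}$ differs from that of $P^{(k-1)}$ only on the cells of $\mathcal E_k$, where it is nonzero. Since $\Theta$ is finite, we can take $n_k$ so large that the new values are at most $2^{-k}/n_{k-1}$ in absolute value.

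Let $P_0$ be the trial law with the limiting blip. It is non-exceptional, and its blip is uniformly within $2^{-k}/n_k$ of that of $P^{(k)}$. So the $n_k$-fold products of the two laws are within $2^{-k}$ in total variation, and their optimal values are within $2^{-k}/n_k$. Hence
$$\liminf_kP_0^{n_k}\big(\sqrt{n_k}\,|\hat\Psi_{n_k}-\Psi(P_0)|>k\big)\ge\tfrac12 .$$
This rules out (d). Applied to the midpoints of a sequence of intervals, it rules out (e). ∎

**Proof of Theorem 3.** Consider a trial law whose blip vanishes on disjoint cells $E_1,\dots,E_J$ with masses $q_j>0$. Put $R=\sum_j\sqrt{q_j}$. Draw $\theta$ uniformly from $\{-1,1\}^J$, and draw the sample from $P_{n,\theta}$. Let $\bar s_j\in[-1,1]$ be the $\mu$-average of $2d_n-1$ over $E_j$. Then
$$2\sqrt n\,\{\Psi(P_{n,\theta})-\Psi_{d_n}(P_{n,\theta})\}\ge U:=\sum_j\sqrt{q_j}\,(1-\theta_j\bar s_j).$$

The likelihood factorizes over the cells, so the $\theta_j$ are independent given the data and any auxiliary randomization. The conditional variance of $U$ is therefore at most one. Its conditional mean is at least
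$$U'=\sum_j\sqrt{q_j}\,\{1-|E(\theta_j\mid\text{data})|\}.$$

Now $E(\theta_j\mid\text{data})$ is the hyperbolic tangent of half the log likelihood ratio for the $j$th sign. By the central limit theorem, $U'$ converges in law to $\sum_j\sqrt{q_j}\,(1-|\tanh X_j|)$, with independent $X_j\sim N(1,1)$. This limit has variance at most one and mean $c_0R$, where $c_0>0$ is universal. Two applications of Chebyshev's inequality give
$$\liminf_n\Pr(U\ge c_0R/2)\ge1-32/(c_0R)^2 .$$

For each $n$, some fixed $\theta$ gives at least the average probability. By hypothesis, there are mutually disjoint families of cells whose sums $R$ grow as quickly as we wish. Repeat the construction in the proof of Theorem 1, using the last display in place of Lemma 9. At stage $k$, arrange that $\sqrt{n_k}$ times the regret exceeds $k+1$ with probability at least $1-1/k$.

Passing to the limiting law changes the regret of any rule by at most $2^{-k}/n_k$. It changes the distribution of the sample by at most $2^{-k}$ in total variation. The limiting law is non-exceptional, and the theorem follows. ∎

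## References

Antos, A., Devroye, L. and Györfi, L. (1999). Lower bounds for Bayes error estimation. *IEEE Trans. Pattern Anal. Mach. Intell.* **21**.

Bibaut, A., Luedtke, A. and van der Laan, M. J. (2020). Sufficient and insufficient conditions for the stochastic convergence of Cesàro means. Preprint.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**.

Dudley, R. M. (2014). *Uniform Central Limit Theorems*, 2nd ed. Cambridge Univ. Press.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hanneke, S. and Moran, S. (2026). A theory of universal agnostic learning. arXiv:2601.20961.

Hao, Y. and Orlitsky, A. (2020). Data amplification: Instance-optimal property estimation. *Proc. ICML*.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80**.

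Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* **64**.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**.

Luedtke, A. and Chambaz, A. (2020). Performance guarantees for policy learning. *Ann. Inst. Henri Poincaré Probab. Stat.* **56**.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* **44** 713–742.

Shi, C., Lu, W. and Song, R. (2020). Breaking the curse of nonregularity with subagging: Inference of the mean outcome under optimal treatment regimes. *J. Mach. Learn. Res.* **21**.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* **21**.

Whitehouse, J., Brunskill, E. and Syrgkanis, V. (2026). Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.

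Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

Xu, S. and Guo, X. (2025). On the optimality of robust inference on the mean outcome under optimal treatment regime. Abstract, ICORS 2025.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. Preprint.
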